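# A short proof of the convergence of no-regret learning in selfish routing

Claude

*Autonomous unpublished manuscript*

## Abstract

Krichene, Drighès and Bayen proved that approximate replicator algorithms with sublinear discounted regret converge to the set of Nash equilibria of the non-atomic routing game. Their argument depends on the limit-set theory of stochastic approximation. We give a short, self-contained proof in discrete time. Convexity of the Rosenthal potential shows that a high value of the potential must be preceded by high values. If the strategies failed to converge, the potential would therefore stay away from its minimum on all sufficiently late days, which sublinear regret forbids. The proof does not need the latencies to be Lipschitz.

## 1. Introduction

In a routing game, populations of players travel through a common network, and each player seeks a path of least latency. The equilibria, described by Wardrop (1952), minimize a convex potential (Beckmann et al., 1956; Rosenthal, 1973). When the game is repeated, one would like to know whether players who learn from observed latencies approach these equilibria.

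Blum et al. (2006) showed that no-regret play is close to equilibrium on most days. Krichene et al. (2014a, Theorem 2) obtained convergence of the *whole sequence* for no-regret algorithms that approximate the replicator dynamics, called AREP algorithms. Their proof appeals to the theory of Benaïm (1999): the interpolated iterates form an asymptotic pseudotrajectory of an ODE, their limit set is internally chain transitive, and a suitable Lyapunov function is constant on such a set. A subsequence of density one then identifies the constant.

More direct convergence arguments are known in stochastic approximation. They fix a non-critical level of a Lyapunov function and rule out repeated excursions above it. Kushner & Yin (2003) and Davis et al. (2020, Section 3.3) do this by extracting a limiting continuous trajectory. The closest precedents for our argument avoid the ODE; see Delyon (1996), Chen (2002), Andrieu et al. (2005) and Fort et al. (2016, Section 4.1). Chen's method examines short windows after a convergent subsequence of crossing points. Fort et al. construct auxiliary sequences with the noise removed and compare them with the iterates. The statements of Fort et al. and Davis et al. require the weighted noise series to converge, which the AREP condition does not imply.

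We borrow the non-critical level and the short windows from this literature. The facts about the potential and the regret in Sections 2 and 4.1 appear in Krichene et al. (2014a), and are reproved here. The simplification lies in the step that joins them. We apply the convexity inequality at the *last* point of a window, and obtain one lower bound on past potentials, valid whenever that last point is anywhere above the chosen level. This bound contradicts sublinear regret directly. No flow, auxiliary process, limit of excursions or density argument is needed, and no outside convergence result is used.

Sections 2 and 3 describe the game and the learning model. Section 4 proves the theorem and applies it to the Hedge and replicator updates.

## 2. The model

### 2.1. The routing game

A network has a finite edge set $\mathcal E$ and is used by $K$ populations. Population $k$ has mass $F_k>0$ and a finite, non-empty set of paths $\mathcal P_k$. Its strategy is a probability vector $\mu^k$ on $\mathcal P_k$. The profile $\mu=(\mu^1,\dots,\mu^K)$ ranges over a compact product of simplices $\Delta$. Norms and inner products are Euclidean.

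**Assumption 1.** *Each edge latency $c_e:\mathbb R_+\to\mathbb R_+$ is continuous and non-decreasing.*

The edge loads, path latencies and mean latencies are

$$
\phi_e(\mu)=\sum_k F_k\sum_{p\in\mathcal P_k:\,e\in p}\mu^k_p,\qquad
\ell^k_p(\mu)=\sum_{e\in p}c_e(\phi_e(\mu)),\qquad
\bar\ell^k(\mu)=\langle\mu^k,\ell^k(\mu)\rangle .
$$

We fix an upper bound $\rho>0$ on the path latencies.

### 2.2. Nash equilibria and the potential

**Definition 2.1** (Nash equilibrium). *A profile $\mu$ belongs to the set $\mathcal N$ of Nash equilibria if $\mu^k_p>0$ implies $\ell^k_p(\mu)\le\ell^k_q(\mu)$, for all $k$ and all $p,q\in\mathcal P_k$.*

Define the Rosenthal potential and its gap by

$$
V(\mu)=\sum_{e\in\mathcal E}\int_0^{\phi_e(\mu)}c_e(u)\,du,\qquad f=V-\min_\Delta V .
$$

The gradient $\nabla V(\mu)$ has coordinates $F_k\ell^k_p(\mu)$. Monotonicity gives $\int_x^y c_e(u)\,du\ge c_e(x)(y-x)$ for all $x,y\ge0$. Summing over edges yields the convexity inequality

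$$
f(\nu)\ \ge\ f(\mu)+\langle\nabla V(\mu),\nu-\mu\rangle\qquad(\mu,\nu\in\Delta). \tag{1}
$$

**Proposition 1.** $\mathcal N=\{\mu\in\Delta: f(\mu)=0\}$.

*Proof.* Suppose $\mu$ minimizes $V$ and $\mu^k_p>0$. Moving mass from $p$ to $q$ is feasible, so the directional derivative $F_k(\ell^k_q(\mu)-\ell^k_p(\mu))$ is non-negative. Conversely, if $\mu\in\mathcal N$, the inner product in (1) is non-negative for every $\nu$, so $\mu$ is a minimizer. □

### 2.3. Restricted equilibria

The replicator field is the continuous map $G$ on $\Delta$ with coordinates

$$
G^k_p(\mu)=\mu^k_p\,\frac{\bar\ell^k(\mu)-\ell^k_p(\mu)}{\rho}.
$$

Since $\sum_p\mu^k_p(\ell^k_p-\bar\ell^k)=0$, we have

$$
D(\mu):=-\langle\nabla V(\mu),G(\mu)\rangle
=\sum_k\frac{F_k}{\rho}\sum_{p\in\mathcal P_k}\mu^k_p\big(\ell^k_p(\mu)-\bar\ell^k(\mu)\big)^2\ \ge 0 .
$$

Thus $D(\mu)=0$ exactly when, within each population, all used paths have the same latency. Such profiles are the restricted Nash equilibria of Fischer & Vöcking (2004).

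**Lemma 1.** *The function $f$ takes finitely many values on $\{D=0\}$.*

*Proof.* Let $\mu$ and $\nu$ be zeros of $D$ with the same support. Each vector $\ell^k(\mu)$ is constant on the common support of $\mu^k$ and $\nu^k$. The inner product in (1) therefore vanishes, and $f(\nu)\ge f(\mu)$. By symmetry, $f(\nu)=f(\mu)$. There are finitely many supports. □

## 3. Learning in the repeated game

### 3.1. Discounted population regret

Let $\mu^{(\tau)}\in\Delta$ be the profile on day $\tau=0,1,\dots$, and let $\gamma_\tau$ be the discount factor for that day. We write

$$
t_n=\sum_{\tau<n}\gamma_\tau,\qquad f_n=f(\mu^{(n)}).
$$

**Assumption 2.** *The factors $\gamma_\tau$ are positive, $\gamma_\tau\to0$, and $t_n\to\infty$.*

**Remark 1.** Vanishing factors are part of the setting of the original theorem. Assumption 2 of Krichene et al. (2014a) says only that the factors are positive, decreasing and non-summable. However, their Section 4.2 takes them to vanish, and the results of Benaïm that they invoke require it. Their long version states the condition explicitly (Krichene et al., 2014b, Assumption 2). Section 4.4 shows that it cannot be dropped from Theorem 1 below.

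**Definition 3.1** (Sublinear regret). *The discounted regret of population $k$ is*

$$
R^{k(T)}=\max_{p\in\mathcal P_k}\ \sum_{\tau\le T}\gamma_\tau\big(\bar\ell^k(\mu^{(\tau)})-\ell^k_p(\mu^{(\tau)})\big).
$$

*The sequence $(\mu^{(\tau)})$ has sublinear regret if $\limsup_{T}R^{k(T)}/t_{T+1}\le0$ for every $k$.*

### 3.2. Approximate replicator updates

**Definition 3.2** (AREP sequence). *The sequence $(\mu^{(\tau)})$ is an AREP sequence if*

$$
\mu^{(\tau+1)}-\mu^{(\tau)}=\gamma_\tau\big(G(\mu^{(\tau)})+U^{(\tau+1)}\big), \tag{2}
$$

*where the perturbations $U^{(\tau)}$ are bounded and satisfy*

$$
\lim_{n\to\infty}\ \max_{m\ge n:\ t_m-t_n<1}\ \Big\|\sum_{\tau=n}^{m-1}\gamma_\tau U^{(\tau+1)}\Big\|=0. \tag{3}
$$

Condition (3) goes back to Kushner & Clark (1978). Krichene et al. (2014a) impose (2) and (3) on each population separately, for windows of every fixed length. Stacking the populations and taking length one gives Definition 3.2. Likewise, an algorithm with sublinear regret against all sequences of losses has sublinear regret on the sequence actually played. Their hypotheses therefore imply ours.

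Everything below is deterministic. When the perturbations are random, it applies to each sample path on which the hypotheses hold.

## 4. Convergence to Nash equilibria

### 4.1. The potential returns near its minimum

**Proposition 2.** *If $(\mu^{(\tau)})$ has sublinear regret, then $\liminf_n f_n=0$.*

*Proof.* Let $\nu$ minimize $V$. By (1),

$$
\sum_{\tau\le T}\gamma_\tau f_\tau
\ \le\ \sum_kF_k\sum_{p\in\mathcal P_k}\nu^k_p\sum_{\tau\le T}\gamma_\tau\big(\bar\ell^k(\mu^{(\tau)})-\ell^k_p(\mu^{(\tau)})\big)
\ \le\ \sum_kF_kR^{k(T)} .
$$

Dividing by $t_{T+1}$ shows that the weighted averages of the non-negative numbers $f_\tau$ tend to zero. As $t_{T+1}\to\infty$, this excludes $\liminf_n f_n>0$. □

### 4.2. A backward estimate

The next lemma contains our only use of the AREP property.

**Lemma 2.** *Let $(\mu^{(\tau)})$ be an AREP sequence and let $\eta>0$. There exist $h\in(0,1)$ and $N$ such that, whenever $N\le n\le m$ and $s:=t_m-t_n\le h$,*

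$$
f_n\ \ge\ f_m+s\,D(\mu^{(m)})-\eta h .
$$

*Proof.* Let $B>0$ bound both $\|\nabla V\|$ on $\Delta$ and all the norms $\|G(\mu^{(\tau)})+U^{(\tau+1)}\|$. Put $\varepsilon=\eta/(2B)$. By uniform continuity, choose $h\in(0,1)$ so that $\|\mu-\nu\|\le Bh$ implies $\|G(\mu)-G(\nu)\|\le\varepsilon$. Then choose $N$ so that the maximum in (3) is at most $\varepsilon h$ for all $n\ge N$.

For $n,m$ as in the statement, summing (2) gives $\mu^{(m)}-\mu^{(n)}=sG(\mu^{(m)})+w$, where

$$
w=\sum_{\tau=n}^{m-1}\gamma_\tau\big(G(\mu^{(\tau)})-G(\mu^{(m)})\big)+\sum_{\tau=n}^{m-1}\gamma_\tau U^{(\tau+1)} .
$$

By (2), each $\mu^{(\tau)}$ in the first sum is within $Bh$ of $\mu^{(m)}$. Hence $\|w\|\le2\varepsilon h=\eta h/B$. Inequality (1), applied at $\mu^{(m)}$, now gives

$$
f_n\ \ge\ f_m-\big\langle\nabla V(\mu^{(m)}),\,sG(\mu^{(m)})+w\big\rangle\ \ge\ f_m+sD(\mu^{(m)})-\eta h. \qquad\square
$$

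### 4.3. Convergence of the whole sequence

**Theorem 1.** *Under Assumptions 1 and 2, every AREP sequence with sublinear regret converges to the set of Nash equilibria: $\operatorname{dist}(\mu^{(\tau)},\mathcal N)\to0$.*

*Proof.* By Proposition 1, continuity of $f$ and compactness of $\Delta$, it suffices to show that $f_n\to0$. Suppose not. By Lemma 1, we can choose $a$ with $0<a<\limsup_n f_n$ that is not a value of $f$ on $\{D=0\}$.

On the compact set $\{f\ge a\}$, the continuous function $(f-a)+D$ is positive, so it is bounded below by some $\delta\in(0,a]$. On that set, for every $s\in[0,1]$,

$$
f+sD\ \ge\ a+s\,(f-a+D)\ \ge\ a+s\delta .
$$

Take $h$ and $N$ from Lemma 2 with $\eta=\delta/2$, and increase $N$ so that $\gamma_\tau\le h/2$ for all $\tau\ge N$. For $N\le n\le m$, we obtain

$$
f_m\ge a\ \text{ and }\ t_m-t_n\le h
\quad\Longrightarrow\quad
f_n\ \ge\ a+\delta\Big(t_m-t_n-\frac h2\Big). \tag{4}
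$$

Fix any $n\ge N$, and let $m\ge n$ be the first index with $f_m\ge a$. It exists because $a<\limsup_j f_j$.

If $t_m-t_n>h$, then, since the steps are at most $h/2$, some $j$ with $n<j<m$ has $h/2\le t_m-t_j\le h$. By (4), $f_j\ge a$, contrary to the choice of $m$. So $t_m-t_n\le h$, and (4) gives

$$
f_n\ \ge\ a-\frac{\delta h}{2}\ \ge\ \frac a2 .
$$

This holds for every $n\ge N$, which contradicts Proposition 2. □

The two applications given by Krichene et al. (2014a) follow together.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\mu^{(0)}$ have positive coordinates. Suppose each population uses one of the updates*

$$
\mu^{k(\tau+1)}_p\propto\mu^{k(\tau)}_p\,e^{-\gamma_\tau\ell^k_p(\mu^{(\tau)})/\rho}\quad\text{(Hedge)},
$$

$$
\mu^{k(\tau+1)}=\mu^{k(\tau)}+\gamma_\tau G^k(\mu^{(\tau)})\quad\text{(REP, with all }\gamma_\tau\le\tfrac12).
$$

*Then $(\mu^{(\tau)})$ converges to $\mathcal N$.*

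*Proof.* Fix $k$ and put $r_p^{(\tau)}=(\bar\ell^k(\mu^{(\tau)})-\ell^k_p(\mu^{(\tau)}))/\rho$. These numbers lie in $[-1,1]$ and have mean zero under $\mu^{k(\tau)}$. Both updates preserve positivity and satisfy

$$
\mu^{k(\tau+1)}_p/\mu^{k(\tau)}_p=1+\gamma_\tau r^{(\tau)}_p+O(\gamma_\tau^2).
$$

Thus (2) holds with $U^{(\tau+1)}=O(\gamma_\tau)\to0$, which implies (3). Taking logarithms and summing gives

$$
\sum_{\tau\le T}\gamma_\tau r^{(\tau)}_p\ \le\ -\log\mu^{k(0)}_p+O\Big(\sum_{\tau\le T}\gamma_\tau^2\Big)=o(t_{T+1}).
$$

The regret is therefore sublinear, and Theorem 1 applies. □

### 4.4. The role of vanishing discounts

The following example supports Remark 1 and is not used in the proof.

Take one population of unit mass on two parallel edges, with mass $\frac12+z$ on the first. Let $b=1/40$ and

$$
\psi(z)=\frac{2\min(3z,b)}{1/4-z^2}\qquad(-b/2\le z\le b),
$$

extended continuously by constants outside this interval. The function $\psi$ is Lipschitz and non-decreasing, has the sign of $z$, and satisfies $|\psi|<\frac12$. Set $c_1(u)=\frac12+\psi(u-\frac12)$, $c_2=\frac12$ and $\rho=1$. The only equilibrium is $z=0$.

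On $[-b/2,b]$, a replicator step of size $\frac12$ sends $z$ to $z-\min(3z,b)$. Hence each block

$$
b(-\tfrac12)^j,\ b(-\tfrac12)^{j-1},\ \dots,\ -\tfrac b2,\ b,\ 0
$$

is an exact orbit segment. Concatenate these blocks for $j=1,2,\dots$, and let $\gamma_\tau$ decrease to $\frac12$.

The jumps between blocks tend to zero, so (2) holds with $U^{(\tau)}\to0$, and (3) follows. The regret added on one day is at most $\gamma_0|\psi(z)|=O(|z|)$. Each block thus adds a bounded amount, and since the block lengths tend to infinity, the regret is sublinear. Nevertheless, $z=b$ infinitely often.

## 5. Conclusion

Convergence of no-regret AREP algorithms follows from three uses of the convexity inequality (1). Comparing two restricted equilibria shows that only finitely many levels of the potential must be avoided. Comparing an iterate with an equilibrium shows that the potential keeps returning near its minimum. Comparing an iterate with its recent past shows that recurring high values would prevent those returns. The argument recovers the theorem of Krichene et al. (2014a), and it uses neither Lipschitz continuity of the latencies nor monotonicity of the discounts.
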